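# A Short Proof of the Capacity Theorem for Routing and Power Control in Time Varying Wireless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—We give a short proof of the theorem of Neely, Modiano, and Rohrs on the capacity region of a wireless network with finitely many channel states and on the optimality of their Dynamic Routing and Power Control (DRPC) policy. The idea is to add the largest future excess of arrivals over a reference service to each backlog before squaring. The Lyapunov drift inequality then holds on individual sample paths. For rates strictly inside the capacity region, this proves that DRPC is stable with probability 1 under Markov modulated inputs, and more generally under stationary ergodic inputs, provided that arrivals have finite mean. When arrivals have finite second moments, the same inequality gives the original bound on average backlog for *iid* inputs, with the same constant, and an explicit bound for Markov modulated inputs.

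## I. INTRODUCTION

A wireless network must choose routes and transmit powers while its channels change and its traffic is unknown. Neely, Modiano, and Rohrs [1] determined the arrival rates that such a network can support. They showed that a backpressure policy, DRPC, supports every rate strictly inside this capacity region, and they bounded its average backlog. Stability in [1] is a property of sample paths, and the inputs may be modulated by a finite Markov chain.

In this paper we prove these results from one inequality. Let $U(t)$ be the vector of backlogs. In place of $\|U(t)\|^2$ we use $\|U(t)+Y(t)\|^2$, where $Y(t)$ records how far future arrivals will ever run ahead of a fixed reference service. A burst is then counted before it occurs, and its arrival merely transfers data from $Y$ to $U$. The random arrivals cancel from the drift, and no conditional expectation is needed. The vector $Y$ is used only in the proof and is never seen by the controller.

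Backpressure and its quadratic drift analysis are due to Tassiulas and Ephremides [2]. The usual proof for time varying networks compares the policy with a stationary randomized one. It handles correlated inputs by grouping slots into frames and estimating how the queues and input averages change within a frame [1], [3]–[5]. A further argument is needed to pass from expected drift to sample paths. This is done in [1] by steady state theory, and in [6] by a martingale strong law under a fourth moment condition.

The closest method to ours is the perturbed Lyapunov function of Buche and Kushner [7], applied to multi-hop networks by Kushner [8]. A related potential is used for backpressure in [9]. These perturbations are built from conditional expectations and control the drift in the mean. Our $Y$ is instead the supremum of Loynes [10], taken forward in time. Stationary ergodic inputs are treated for one server with parallel queues in [11], and sample path bounds for max-weight policies are obtained by other methods in [12], [13].

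Our contribution is the use of this anticipating shift, which we have not found in earlier work. It removes both the frames and the passage from expectations to sample paths, and it yields stability without mixing or second moment assumptions. The other ingredients are known. The reference service is a static service split as in [14]. Taking a square root of the Lyapunov function is a familiar step [15]. The backlog bound uses the Poisson equation, a standard perturbation (see [7], [16]), and it reduces to the usual calculation for *iid* inputs. The necessity proof is a condensed form of the one in [1].

Section II gives the model, and Section III states the capacity theorem. Section IV proves stability and the backlog bound. Necessity is proved in the Appendix.

## II. THE NETWORK MODEL

There are $N$ nodes, and time is slotted, with $t=0,1,2,\dots$. We take the slot length as the unit of time. Data destined for node $c$ is called commodity $c$. Let $U_i^{(c)}(t)$ be its backlog at node $i$, with $U_c^{(c)}=0$, and let $A_i^{(c)}(t)\ge0$ be its exogenous arrivals in slot $t$. The initial backlog is fixed and finite.

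Vectors such as $U(t)$ and $A(t)$ are indexed by the pairs $(i,c)$ with $i\ne c$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the sum of absolute values, and $\mathbf 1$ for the vector of ones. Inequalities, suprema, and the positive part $[\cdot]^+$ are taken entrywise.

The channel state $S(t)$ lies in a finite set. In each slot the controller observes $S(t)$ and selects a power matrix $P$ from a compact set $\Pi$. Link $(a,b)$ can then carry $\mu_{ab}(P,S(t))\ge0$ bits. Each $\mu_{ab}(\cdot,s)$ is upper semicontinuous, so it is bounded on $\Pi$. Let $\mu_{out}$ and $\mu_{in}$ be the largest total rates out of and into a node, over all nodes, powers, and channel states.

We consider two kinds of input $(A(t),S(t))$, both with arrivals of finite mean.

- *Stationary ergodic inputs:* the sequence of pairs is stationary and ergodic.
- *Markov modulated inputs:* there is an irreducible finite Markov chain $\sigma(t)$ with any initial state. Given the chain, the pairs are independent, and the law of the pair in slot $t$ depends only on $\sigma(t)$. A chain with one state gives *iid* inputs.

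In both cases there are a rate vector $\lambda$ and probabilities $\pi_s$ such that, with probability 1,

$$\frac1n\sum_{t<n}A(t)\to\lambda,\qquad \frac1n\sum_{t<n}1_{[S(t)=s]}\to\pi_s\quad\text{for all } s. \tag{1}$$

We use Birkhoff's ergodic theorem in the following form: for a stationary ergodic sequence, the time average of an integrable function of the shifted sequence converges to its mean with probability 1. We also use two standard facts about an irreducible finite chain. Its stationary distribution is unique and positive, and is the limit of its time averaged distributions. When it starts in that distribution, the inputs it modulates are stationary and ergodic.

## III. STABILITY AND THE CAPACITY REGION

### A. Stability

Define the overflow function

$$g(M)=\limsup_{n\to\infty}\frac1n\sum_{t<n}1_{[\|U(t)\|>M]}.$$

**Definition 1.** The network is *stable* on a sample path if $g(M)\to0$ as $M\to\infty$.

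By a union bound, this is equivalent to the same condition on each queue, which is the definition in [1]. Measuring time continuously, as [1] does, changes nothing, because within slot $t$ a queue stays between $U_i^{(c)}(t)-\mu_{out}$ and $U_i^{(c)}(t+1)+\mu_{out}$.

### B. The Region $\Lambda$

A *flow* is an array $f=(f_{ab}^{(c)})\ge0$ with $a\ne b$ and $a\ne c$. The last restriction says that delivered data is not sent again, and it replaces the destination constraint of [1]. Define

$$\mathrm{out}(f)_i^{(c)}=\sum_b f_{ib}^{(c)},\qquad \mathrm{in}(f)_i^{(c)}=\sum_a f_{ai}^{(c)},\qquad \mathrm{load}(f)_{ab}=\sum_c f_{ab}^{(c)},$$

and let

$$\Gamma=\sum_s\pi_s\,\mathrm{Conv}\{\mu(P,s)\mid P\in\Pi\}.$$

**Definition 2.** The region $\Lambda$ consists of the vectors $\lambda\ge0$ for which there are a flow $f$ and a matrix $R\in\Gamma$ with

$$\mathrm{out}(f)-\mathrm{in}(f)=\lambda,\qquad \mathrm{load}(f)\le R. \tag{2}$$

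**Theorem 1.** *(Capacity Region)* The set $\Lambda$ is compact and convex.

(a) If some policy, even one that knows the future, makes the network stable on a sample path satisfying (1), then $\lambda\in\Lambda$.

(b) Suppose the inputs are Markov modulated or stationary ergodic, with arrivals of finite mean, and $\lambda$ is strictly interior to $\Lambda$. Then a policy that knows neither the future nor the input statistics makes the network stable with probability 1.

*Proof:* The first assertion and part (a) are proved in the Appendix. An interior point satisfies $\lambda+\epsilon\mathbf 1\in\Lambda$ for some $\epsilon>0$, so part (b) follows from Theorem 2 below. $\square$

## IV. ANALYSIS OF THE STABILIZING POLICY

### A. The Policy

*DRPC Policy* [1]: In slot $t$, assign each link the weight

$$W_{ab}=\max_{c\ne a}\,\big[U_a^{(c)}(t)-U_b^{(c)}(t)\big].$$

This is nonnegative, as the choice $c=b$ shows. Select $P\in\Pi$ to maximize $\sum_{a,b}W_{ab}\,\mu_{ab}(P,S(t))$. Upper semicontinuity ensures that the maximum is attained. Offer the rate of each link to a commodity attaining its weight. A queue holding less than it is offered sends all that it has.

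Links of weight zero may be used or left idle. Ties, and the division of a short queue among links, are settled by any measurable rule that does not use the future.

The offered rates form a flow, whose outflow and inflow vectors we denote by $\mathrm{out}(t)$ and $\mathrm{in}(t)$. Since a queue receives no more than its offered inflow,

$$U(t+1)\le[U(t)-\mathrm{out}(t)]^++\mathrm{in}(t)+A(t). \tag{3}$$

Throughout this section DRPC is used, and $\lambda+\epsilon\mathbf 1\in\Lambda$ with $\epsilon>0$.

### B. A Shifted Lyapunov Drift

**Lemma 1.** *(Reference Service)* There are vectors $d_s$, one for each channel state, such that $\sum_s\pi_sd_s=\lambda+\epsilon\mathbf 1$ and, in every slot,

$$U(t)\cdot d_{S(t)}\le U(t)\cdot[\mathrm{out}(t)-\mathrm{in}(t)].$$

*Proof:* Take $f$ and $R=\sum_s\pi_sR^s$ satisfying (2) for $\lambda+\epsilon\mathbf 1$, where $R^s\in\mathrm{Conv}\{\mu(P,s)\mid P\in\Pi\}$. Let $f^s$ be $f$ multiplied on each link by $R^s_{ab}/R_{ab}$, or by zero if $R_{ab}=0$. Then $\sum_s\pi_sf^s=f$ and $\mathrm{load}(f^s)\le R^s$. Put $d_s=\mathrm{out}(f^s)-\mathrm{in}(f^s)$, which has the required mean.

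Every flow $h$ satisfies

$$U\cdot[\mathrm{out}(h)-\mathrm{in}(h)]=\sum_{a,b,c}h_{ab}^{(c)}\big[U_a^{(c)}-U_b^{(c)}\big].$$

For $s=S(t)$ this gives

$$U(t)\cdot d_s\le\sum_{a,b}W_{ab}R^s_{ab}\le\max_{P\in\Pi}\sum_{a,b}W_{ab}\,\mu_{ab}(P,s)=U(t)\cdot[\mathrm{out}(t)-\mathrm{in}(t)].\qquad\square$$

**Lemma 2.** *(Shifted Drift)* Let $Y(t)\ge0$ and $G(t)\ge A(t)+Y(t+1)$ be any sequences of vectors, and put $L(t)=\|U(t)+Y(t)\|^2$. Then

$$\begin{aligned}L(t+1)-L(t)\le{}&2\,U(t)\cdot\big[G(t)-Y(t)-d_{S(t)}\big]\\&+\|\mathrm{out}(t)\|^2+\|\mathrm{in}(t)+G(t)\|^2-\|Y(t)\|^2.\end{aligned} \tag{4}$$

*Proof:* By (3),

$$0\le U(t+1)+Y(t+1)\le[U(t)-\mathrm{out}(t)]^++\mathrm{in}(t)+G(t).$$

For numbers $u,v,z\ge0$ we have $([u-v]^++z)^2\le u^2+2u(z-v)+v^2+z^2$. Apply this to each entry with $z=\mathrm{in}(t)+G(t)$, and sum. Then subtract $L(t)=\|U(t)\|^2+2U(t)\cdot Y(t)+\|Y(t)\|^2$ and use Lemma 1. $\square$

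The lemma involves no probability, so $Y$ may depend on the future.

### C. Stability

**Theorem 2.** *(Stability of DRPC)* Suppose $\lambda+\epsilon\mathbf 1\in\Lambda$ for some $\epsilon>0$, and the inputs are Markov modulated or stationary ergodic, with arrivals of finite mean. Then DRPC makes the network stable with probability 1.

*Proof:* Suppose first that the inputs are stationary ergodic. Define

$$Y(t)=\sup_{n\ge t}\ \sum_{k=t}^{n-1}\Big[A(k)-d_{S(k)}+\tfrac\epsilon2\mathbf 1\Big], \tag{5}$$

where the empty sum is zero. By (1), the summands have time average $-\frac\epsilon2\mathbf 1$. Hence $Y(t)$ is nonnegative and, with probability 1, finite.

Separating the first summand gives $Y(t)\ge A(t)-d_{S(t)}+\frac\epsilon2\mathbf 1+Y(t+1)$. We may therefore take

$$G(t)=Y(t)+d_{S(t)}-\tfrac\epsilon2\mathbf 1$$

in Lemma 2. The first term on the right of (4) becomes $-\epsilon\|U(t)\|_1$. The vectors $\mathrm{out}(t)$ and $\mathrm{in}(t)+G(t)-Y(t)$ are bounded, so the remaining terms total at most a constant times $1+\|Y(t)\|$. Write $Z=U+Y$ and note that $\|U\|_1\ge\|Z\|-\|Y\|$. We obtain a constant $C$ such that, in every slot,

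$$\|Z(t+1)\|^2-\|Z(t)\|^2\le-\epsilon\|Z(t)\|+C\big(1+\|Y(t)\|\big). \tag{6}$$

Since $Y(t)$ need not have finite mean, we rescale (6) before summing. Fix an integer $M\ge1$ and put $\Phi(t)=\sqrt{M^2+\|Z(t)\|^2}$. The inequality $2x(x'-x)\le x'^2-x^2$ and (6) give

$$\begin{aligned}2[\Phi(t+1)-\Phi(t)]&\le-\epsilon\,\frac{\|Z(t)\|}{\Phi(t)}+C\,\frac{1+\|Y(t)\|}{\Phi(t)}\\&\le-\frac\epsilon2\,1_{[\|U(t)\|>M]}+\frac CM+C\min\Big\{1,\frac{\|Y(t)\|}M\Big\}.\end{aligned}$$

The second line uses two observations. If $\|U\|>M$, then $\|Z\|>M$ and so $\Phi\le2\|Z\|$. Also, $\Phi\ge\max\{M,\|Y\|\}$ always.

Sum over $t<n$, discard $\Phi(n)\ge0$, and divide by $n$. Each $Y(t)$ is the same function of the inputs from slot $t$ onward, so the ergodic theorem applies to the last term. With probability 1, for all integers $M\ge1$,

$$\frac\epsilon2\,g(M)\le\frac CM+C\,\mathbb E\min\Big\{1,\frac{\|Y(0)\|}M\Big\}.$$

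The right side tends to zero as $M\to\infty$, by dominated convergence. Since $g$ is nonincreasing, the network is stable.

This also covers a modulating chain started in its stationary distribution. That distribution gives positive probability to each state, so the probability 1 event of input paths used above has probability 1 from every initial state. $\square$

### D. Average Backlog

For Markov modulated inputs with finite second moments, let

$$B=\frac{\mathbb E\|A\|^2}{2N}+\frac{(\mu_{out}+\mu_{in})^2}2,$$

where the expectation is taken in the stationary regime.

Let $Q$ be the transition matrix of the chain, and define

$$\varphi(m)=\mathbb E\big\{A(t)-d_{S(t)}\mid\sigma(t)=m\big\}+\epsilon\mathbf 1.$$

By Lemma 1, $\varphi$ has stationary mean zero. The left kernel of $I-Q$ is spanned by the stationary distribution, so the Poisson equation

$$y-Qy=\varphi \tag{7}$$

has a solution $y(m)$, found separately for each queue. Add a constant to each component of $y$ so that its minimum over $m$ is zero, and let $H$ be the largest entry of any $y(m)$. For *iid* inputs the chain has one state and $H=0$.

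**Theorem 3.** *(Backlog Bound)* Suppose $\lambda+\epsilon\mathbf 1\in\Lambda$ for some $\epsilon>0$, and the inputs are Markov modulated, with arrivals of finite second moment. Then under DRPC,

$$\limsup_{n\to\infty}\frac1n\sum_{t<n}\mathbb E\|U(t)\|_1\le\frac{N\,[B+H(\mu_{out}+\mu_{in})]}\epsilon. \tag{8}$$

For *iid* inputs the right side is $BN/\epsilon$.

*Proof:* Take $Y(t)=y(\sigma(t))$ and $G(t)=A(t)+Y(t+1)$ in Lemma 2. By (3), every term of (4) is integrable. Given $\sigma(t)$ and the history before slot $t$, the backlog $U(t)$ is known, and the bracket in (4) has mean

$$(\varphi+Qy-y)(\sigma(t))-\epsilon\mathbf 1=-\epsilon\mathbf 1.$$

The offered rates at each node total at most $\mu_{out}$ outward and $\mu_{in}$ inward. Hence $\|\mathrm{out}(t)\|^2\le N\mu_{out}^2$, and expanding the square gives

$$\|\mathrm{in}(t)+G(t)\|^2\le N\mu_{in}^2+2HN\mu_{in}+\|A(t)\|^2+2(\mu_{in}+H)\|A(t)\|_1+\|Y(t+1)\|^2.$$

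Take expectations in (4), average over $t<n$, and let $n\to\infty$. The terms in $L$ and $\|Y\|^2$ telescope, with $L\ge0$ and $Y$ bounded. The averaged moments of $A(t)$ tend to their stationary values. Thus $2\epsilon$ times the left side of (8) is at most

$$N\mu_{out}^2+N\mu_{in}^2+2HN\mu_{in}+\mathbb E\|A\|^2+2(\mu_{in}+H)\|\lambda\|_1.$$

For the $f$ and $R$ in the proof of Lemma 1, we have $\sum_c\lambda_i^{(c)}\le\sum_{b,c}f_{ib}^{(c)}\le\sum_bR_{ib}\le\mu_{out}$. So $\|\lambda\|_1\le N\mu_{out}$, and the last display is at most $2N[B+H(\mu_{out}+\mu_{in})]$. $\square$

With slots of length $T$ and rates measured per unit time, $\epsilon$ is replaced by $T\epsilon$ and $B$ by $T^2B$. The *iid* bound becomes $TBN/\epsilon$, exactly as in Theorem 3 of [1]. The average in (8) is the one bounded by the drift lemma of [1]. If the backlog has a limiting distribution, which [1] obtains under an additional emptying condition, Fatou's lemma gives the same bound for its mean.

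It is also stated in [1] that the Markovian bound is linear in a number $K$ of slots over which the inputs average out. This follows from the same proof. Suppose $\frac1K\sum_{k<K}Q^k\varphi\le\frac\epsilon2\mathbf 1$. In place of the solution of (7), use $y=\sum_{k<K}(1-\frac{k+1}K)Q^k\varphi$, shifted as before. Then $y-Qy=\varphi-\frac1K\sum_{k<K}Q^k\varphi$, so the bracket in (4) has conditional mean at most $-\frac\epsilon2\mathbf 1$. Hence (8) holds with $\epsilon/2$ in place of $\epsilon$, and with $H$ at most $K$ times the largest absolute entry of $\varphi$.

## V. CONCLUSIONS

The stability and backlog guarantees of DRPC both follow from the one-slot inequality (4). Shifting the backlog by the largest future excess of arrivals gives stability with probability 1 at interior rates, for Markov modulated or stationary ergodic inputs of finite mean. Shifting it by a solution of the Poisson equation gives the backlog bound for Markov modulated inputs of finite second moment. Neither argument groups slots into frames or requires the queues to have a steady state.

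## APPENDIX

*Proof of compactness and convexity in Theorem 1:* Let

$$D_s=\mathrm{Conv}\{r\mid0\le r\le\mu(P,s)\text{ for some }P\in\Pi\}.$$

The set in braces is bounded. It is closed because $\Pi$ is compact and $\mu$ is upper semicontinuous. The convex hull of a compact subset of Euclidean space is compact, so $D_s$ is compact.

The set $D=\sum_s\pi_sD_s$ consists exactly of the nonnegative matrices lying below a point of $\Gamma$. Indeed, each point of $D$ lies below such a point. Conversely, $D$ contains $\Gamma$ and is preserved when entries are multiplied by factors in $[0,1]$.

The flows with load in $D$ therefore form a compact convex set. The region $\Lambda$ is the nonnegative part of its image under the linear map $\mathrm{out}-\mathrm{in}$, and so is compact and convex. $\square$

*Proof of Theorem 1(a):* Fix a stable sample path satisfying (1). Since $g(M)<1$ for some $M$, there are infinitely many $n$ with $\|U(n)\|\le M$. Restrict $n$ to these values.

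Let the flow $f(n)$ be the data actually moved in the first $n$ slots, divided by $n$. Conservation of data gives

$$\mathrm{out}(f(n))-\mathrm{in}(f(n))=\frac1n\sum_{t<n}A(t)-\frac{U(n)-U(0)}n\to\lambda.$$

Whatever the policy, the load carried in a slot with channel state $s$ lies in the convex set $D_s$. If $n_s$ of the first $n$ slots have state $s$, then

$$\mathrm{load}(f(n))=\sum_s\frac{n_s}n\,r_s(n)\qquad\text{for some }r_s(n)\in D_s.$$

Pass to a subsequence on which the bounded arrays $f(n)$ and $r_s(n)$ converge. Since $n_s/n\to\pi_s$, the limit flow $f$ has load in $D$ and satisfies $\mathrm{out}(f)-\mathrm{in}(f)=\lambda$. Hence $\lambda\in\Lambda$. $\square$
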